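# Sharp exponents for the number of local minima in fixed-order H-infinity control of delay differential algebraic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-order controllers for time-delay systems can be tuned by locally minimizing the strong H-infinity norm of a delay differential algebraic equation (DDAE). We determine how many local minima this objective function can have. Consider an index-one DDAE that depends affinely on $d$ parameters, ranging over a compact convex polytope of strongly stabilizing values. Let $N(\epsilon)$ be the largest number of local minimizers that are pairwise separated by barriers of height $\epsilon$. Without delays, $N(\epsilon)$ is bounded. We prove that $N(\epsilon)=O(\epsilon^{-d/4})$ for commensurate delays and $N(\epsilon)=o(\epsilon^{-d/2})$ for arbitrary delays. For every $d$, both exponents are attained by non-global minimizers in static output feedback problems with one differential equation. The first example has one delay. The second has two delays, and satisfies $N(\epsilon)=\epsilon^{-d/2+o(1)}$ along a sequence $\epsilon\to0$ for every irrational delay ratio, and as $\epsilon\to0$ for almost every ratio. We also show that the objective function is analytic on an open set of full measure for commensurate delays, whereas with two incommensurate delays its points of non-differentiability can accumulate on a set of nearly full measure.

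## 1. Introduction

When the order or structure of a robust controller is prescribed, its parameters are usually found by local optimization. For interconnected systems with delays, Gumussoy and Michiels [12] write the closed loop as

$$
\begin{cases}
E\dot x(t)=A_0(p)x(t)+\sum_{i=1}^m A_i(p)x(t-\tau_i)+B(p)w(t),\\
z(t)=C(p)x(t),
\end{cases}\tag{1.1}
$$

with real matrices that are affine in the controller parameters $p\in\mathbb R^d$. They introduce the strong $\mathcal H_\infty$ norm $J(p)$, which accounts for infinitesimal delay perturbations, and minimize it by BFGS, bundle and gradient sampling methods. They note that $J$, like its delay-free counterpart, is non-convex, non-smooth and differentiable almost everywhere. The approach is implemented in [2]; see [1] for related work on infinite-dimensional systems.

In this article we ask how far the analogy with the delay-free case extends. There the objective function is semialgebraic, so its local minimizers form finitely many connected sets and it is smooth outside a closed null set. Both properties fail for (1.1). One gain, one delay and one differential equation already produce infinitely many mutually separated local minima.

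We therefore count the local minimizers that are separated by barriers of height $\epsilon$. The largest possible growth exponent of this count is $d/4$ for commensurate delays and $d/2$ for arbitrary delays. The smoothness of $J$ obeys a similar dichotomy. In particular, a hypothesis of the convergence theorem for gradient sampling [6, Theorem 3.1] holds on the parameter set for commensurate delays, but can fail otherwise.

The earlier results on the optimization landscape that we know of concern finite-dimensional systems. Stationary points are globally optimal for state feedback [13] and, under a non-degeneracy condition, for full-order output feedback [18]. Weak convexity of the cost is studied in [17]. For decentralized feedback, the stabilizing gains can have exponentially many components as the dimension grows [11]. In our examples the plant and the number of parameters are fixed, and all gains considered are stabilizing.

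Counting features of depth $\epsilon$ is standard in topological persistence. The estimates in [5] give $O(\epsilon^{-d/k})$ for functions with $k$ sufficiently integrable derivatives. Since $J$ has kinks, they apply with $k=1$ and give $O(\epsilon^{-d})$. Our upper bounds use the Mayer–Vietoris technique of [3, 5], and local polynomial approximation as in [5]. The lower bounds use sums of two all-pass filters, familiar from filter design [16], and classical Diophantine arguments [4, 7, 15].

Section 2 gives the simplest example and Section 3 the preliminaries. Section 4 states the main theorems and proves the upper bounds. The systems attaining them are constructed in Section 5. Smoothness is treated in Section 6, and Section 7 concludes. Two technical lemmas are proved in Appendix A.

### Notations

| Symbol | Meaning |
|---|---|
| $j$ | imaginary unit |
| $\sigma_1(\cdot)$ | largest singular value |
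| $\vec\tau$ | $(\tau_1,\dots,\tau_m)$, called commensurate if all ratios are rational |
| $\langle t\rangle$ | distance from $t\in\mathbb R$ to the nearest integer |
| $c,\ \Gamma$ | positive constants, independent of $\epsilon$ and of running indices, which may change from line to line |

## 2. Motivating example

**Example 2.1.** For a scalar gain $|p|\le 1/2$, consider the closed-loop transfer function

$$
T(\lambda;p)=\frac{1-e^{-2\lambda}}{4}\left(\frac{e^{-\lambda}+p}{1+pe^{-\lambda}}+e^{-\lambda}\,\frac{\lambda-1}{\lambda+1}\right).
$$

Both terms in parentheses are all-pass, so $|T(j\omega;p)|\le1$. Equality requires that $\omega$ be an odd multiple of $\pi/2$ and that the two terms be in phase. This happens exactly for the gains

$$
p=\frac{2}{(4k+1)\pi},\qquad k\in\mathbb Z\setminus\{0\}.
$$

Consecutive gains of this form are about $k^{-2}$ apart. We show in §5.2 that $J$ drops by at least $ck^{-4}$ between them. Hence there are at least $c\epsilon^{-1/4}$ local minima of depth $\epsilon$.

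## 3. Preliminaries

### Assumptions

The matrix $E$ and the delays are fixed. The parameters range over a compact convex polytope $P\subset\mathbb R^d$ with nonempty interior. Let the columns of $U$ and $V$ be bases of the left and right nullspaces of $E$. As in [12], we assume the following throughout.

**Assumption 3.1.** For every $p\in P$, the matrix $U^TA_0(p)V$ is nonsingular and (1.1) is strongly exponentially stable.

Write $\mathbb A(p,\vec\theta)=A_0(p)+\sum_iA_i(p)e^{-j\theta_i}$. We use two consequences of the assumption. First, $j\omega E-\mathbb A(p,\omega\vec\tau)$ is invertible for all real $\omega$. Second, $U^T\mathbb A(p,\vec\theta)V$ is invertible for all real $\vec\theta$. Indeed, strong stability forces the spectral radius of $(U^TA_0V)^{-1}\sum_{i\ge1} U^TA_iVe^{-j\theta_i}$ to be less than one [14].

### Transfer functions

Let $T(\lambda;p)$ be the transfer function of (1.1). Choose bases in which $E=\operatorname{diag}(I,0)$, partition the other matrices accordingly, and put

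$$
\mathbb T(p,s,\vec\theta)=\begin{bmatrix}C_1&C_2\end{bmatrix}
\begin{bmatrix}jI-s\mathbb A_{11}&-s\mathbb A_{12}\\-\mathbb A_{21}&-\mathbb A_{22}\end{bmatrix}^{-1}
\begin{bmatrix}sB_1\\B_2\end{bmatrix}.
$$

At $s=0$ the middle matrix is block triangular and invertible. By compactness, there is $s_0>0$ such that $\mathbb T$ is analytic on a neighborhood of $P\times[0,s_0]\times\mathbb R^m$. It is periodic in $\vec\theta$, and

$$
T(j\omega;p)=\mathbb T(p,1/\omega,\omega\vec\tau),\qquad \omega\ge 1/s_0. \tag{3.1}
$$

By [12, §4], the strong $\mathcal H_\infty$ norm is

$$
J(p)=\max\Big\{\sup_{\omega\ge0}\sigma_1(T(j\omega;p)),\ J_a(p)\Big\},\qquad
J_a(p)=\max_{\vec\theta}\sigma_1(\mathbb T(p,0,\vec\theta)). \tag{3.2}
$$

For rationally independent delays, (3.1) and Kronecker's theorem show that $J$ equals the ordinary $\mathcal H_\infty$ norm. This is the case in all our examples.

**Proposition 3.2.** *The function $J$ is Lipschitz on $P$, and $J(p)+\frac L2\|p\|^2$ is convex for some $L>0$. Consequently, on the segment between $p,p'\in P$,*

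$$
J\le\max\{J(p),J(p')\}+\tfrac L8\|p-p'\|^2. \tag{3.3}
$$

*Proof.* The function $J$ is the supremum of the functions $\Re(v_1^*T(j\omega;p)v_2)$ and $\Re(v_1^*\mathbb T(p,0,\vec\theta)v_2)$, where $v_1,v_2$ are unit vectors. By (3.1) and compactness, their gradients and Hessians with respect to $p$ are uniformly bounded. ∎

### Definable functions

We call a set or function *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$. This class contains the semialgebraic functions and the restrictions of sine and cosine to bounded intervals. It is closed under composition and under taking suprema and infima over definable sets. We use the following facts [8, 9].

- **(D1)** A definable function of one variable is piecewise monotone, with finitely many pieces. A definable function on $P$ is analytic on an open subset of full measure.
- **(D2)** Finitely many compact definable sets can be triangulated simultaneously.
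- **(D3)** (Hardt triviality.) The target of a continuous definable map has a finite definable partition such that, over each piece, the map is the projection of a product, up to homeomorphism.

## 4. Local minima of the strong H-infinity norm

**Definition 4.1.** Let $f$ be continuous on $P$. Two points $p,p'\in P$ are *separated* for $f$ if every path in $P$ joining them contains a point where $f>\max\{f(p),f(p')\}$. They are *$\epsilon$-separated* if every such path contains a point where $f\ge\max\{f(p),f(p')\}+\epsilon$. We denote by $N(\epsilon)$ the largest number of local minimizers of $J$ on $P$ that are pairwise $\epsilon$-separated for $J$.

A plateau of minimizers thus contributes at most one point. The main results are the following two theorems.

**Theorem 4.2.** *Under Assumption 3.1, the following hold as $\epsilon\to0$.*

1. *For arbitrary delays, $N(\epsilon)=o(\epsilon^{-d/2})$.*
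2. *For commensurate delays, $N(\epsilon)=O(\epsilon^{-d/4})$.*

**Theorem 4.3.** *Let $d\ge1$ and $P=\{p\in\mathbb R^d:\sum_i|p_i|\le1/2\}$. In each of the following cases there is a plant with one differential equation, one measurement $y$ and $d$ control inputs $u$, whose closed loop with $u=py$ satisfies Assumption 3.1 and has the stated property.*

1. *There is one delay, and $N(\epsilon)\ge c\,\epsilon^{-d/4}$ for all small $\epsilon$.*
2. *There are two delays, with any prescribed irrational ratio, and*
$$
\limsup_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)}=\frac d2 .
$$
*The upper limit is a limit for almost every ratio, and for every algebraic irrational ratio.*

*In both cases there is $c_*>0$ such that the assertion remains true when only minimizers with $J(p)\ge\min_PJ+c_*$ are counted.*

Theorem 4.3 is proved in Section 5. The proof of Theorem 4.2 uses Lemma A.1, which says that a maximum of $M$ functions from a fixed continuous definable family has at most $\Gamma M^d$ pairwise separated points.

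*Proof of Theorem 4.2.* **Assertion 1.** By (3.3), $\epsilon$-separated points are at distance at least $\sqrt{8\epsilon/L}$. In particular $N(\epsilon)$ is finite. Let $Y_\epsilon$ be a set attaining it. Fix $R\ge1$, and let $n_\epsilon(p)$ be the number of points of $Y_\epsilon$ in the cube $p+R\sqrt\epsilon\,[-1,1]^d$. For $\epsilon\le1$, the functions $n_\epsilon$ are uniformly bounded and supported in a fixed bounded set. Moreover,

$$
\int_{\mathbb R^d}n_\epsilon(p)\,dp=(2R)^d\epsilon^{d/2}N(\epsilon).
$$

By Proposition 3.2 and Alexandrov's theorem [10, §6.4], $J$ has a second-order Taylor expansion at almost every interior point $p$ of $P$. At such a point, for small $\epsilon$, the cube lies in $P$, and $J$ differs on it by less than $\epsilon/2$ from a quadratic polynomial. The points of $Y_\epsilon$ in the cube are then separated, within the cube, for this polynomial.

Apply Lemma A.1 with $M=1$ to the family of all polynomials of degree at most two on $[-1,1]^d$. It gives $\limsup_{\epsilon\to0}n_\epsilon(p)\le\Gamma_d$, where $\Gamma_d$ depends only on $d$. For $p\notin P$ we have $n_\epsilon(p)=0$ when $\epsilon$ is small. The reverse Fatou lemma yields

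$$
\limsup_{\epsilon\to0}\epsilon^{d/2}N(\epsilon)\le\Gamma_d\operatorname{vol}(P)\,(2R)^{-d}.
$$

Now let $R\to\infty$.

**Assertion 2.** Rescale time so that all delays are integers, and fix an integer $k_0\ge1/(2\pi s_0)$. For $0\le h\le1/k_0$ define

$$
G(p,h)=\max_{0\le t\le2\pi}\sigma_1\Big(\mathbb T\Big(p,\frac{h}{2\pi+ht},\,t\vec\tau\Big)\Big).
$$

By (3.1), $G(p,1/k)$ is the maximum of $\sigma_1(T(j\omega;p))$ over $2\pi k\le\omega\le2\pi(k+1)$. Let $J_0(p)$ be the larger of $J_a(p)$ and the maximum over $0\le\omega\le2\pi k_0$. Both $G$ and $J_0$ are continuous and definable, and

$$
J(p)=\max\Big\{J_0(p),\ \sup_{k\ge k_0}G(p,1/k)\Big\},\qquad G(p,0)\le J_0(p). \tag{4.1}
$$

For $M\ge k_0$, replace the tail of the sequence $1/k$ by an interval:

$$
\widetilde J_M(p)=\max\Big\{J_0(p),\ \max_{k_0\le k\le M}G(p,1/k),\ \max_{0\le h\le1/M}G(p,h)\Big\}.
$$

As in Proposition 3.2, $G(p,h)+\frac{L'}2h^2$ is convex in $h$, with $L'$ independent of $p$. For $k\ge M$ the interval $[1/(k+1),1/k]$ has length at most $M^{-2}$. The analogue of (3.3) therefore gives

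$$
J\le \widetilde J_M\le J+\tfrac{L'}8M^{-4}.
$$

Choose $M=O(\epsilon^{-1/4})$ with $L'M^{-4}/8<\epsilon$. Points that are $\epsilon$-separated for $J$ are then separated for $\widetilde J_M$. The latter is a maximum of at most $M+1$ members of the continuous definable family

$$
p\mapsto\max\Big\{J_0(p),\ \max_{h'\le h\le h''}G(p,h)\Big\},\qquad0\le h'\le h''\le1/k_0.
$$

Lemma A.1 gives $N(\epsilon)\le\Gamma(M+1)^d=O(\epsilon^{-d/4})$. ∎

**Remark 4.4.** Without delays, $J$ is semialgebraic. If $J>J_a$ throughout $P$, then by (3.1) only a bounded frequency interval contributes to (3.2), so $J$ is definable. In both cases $N(\epsilon)$ is bounded, by Lemma A.1. Unbounded growth therefore requires parameters with $J=J_a$. This is the regime in which the minimizer of the second example in [12, §7.1] lies.

## 5. Systems attaining the bounds

### 5.1. The interconnection

Let $P$ be as in Theorem 4.3, and define

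$$
a_p(\zeta)=1+\sum_{i=1}^dp_i\zeta^i,\qquad \varphi(p,\omega)=\arg a_p(e^{j\omega}).
$$

For $p\in P$ we have $|\varphi|\le\pi/6$ and $|\partial_\omega\varphi|\le d$. For $l=1,\dots,d$ and $k\in\mathbb Z$ put

$$
\omega_l=\frac{(2l-1)\pi}{2d},\qquad\omega_{l,k}=\omega_l+2\pi k,\qquad\xi_l(p)=\varphi(p,\omega_l).
$$

The Jacobian of $p\mapsto\xi(p)$ at $0$ is $[\sin(i\omega_l)]_{l,i}$. It is nonsingular, because a nonzero sine polynomial of degree at most $d$ has at most $d-1$ zeros in $(0,\pi)$. Hence there is $r\in(0,\pi/12]$ such that $\xi$ has a smooth local inverse on $[-2r,2r]^d$, with values in the interior of $P$. We use $\xi$ as coordinates there, and set $b=\sin r$.

Consider the plant

$$
\begin{aligned}
y(t)&=w(t)-\sum_{i=1}^du_i(t-i),\qquad
\tilde y(t)=y(t-d)+\sum_{i=1}^du_i(t-d+i),\\
z&=\frac{1-e^{-2d\lambda}}4\begin{bmatrix}1\\W(\lambda)\end{bmatrix}\big(\tilde y+\Phi(\lambda)w\big),
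\end{aligned}\tag{5.1}
$$

where the last equation is written in the Laplace domain. We use three choices of filters.

**(I)** There is one delay $\tau_1=1$, and
$$
\Phi=e^{-d\lambda}\frac{\lambda-1}{\lambda+1},\qquad W=0.
$$

**(II)** There are two delays $\tau_1=\alpha$ and $\tau_2=1-\alpha$, with $\alpha\in(0,1)$ irrational, and
$$
\Phi=e^{-(d-1)\lambda}\,\frac{e^{-\lambda}+be^{-\lambda\tau_2}}{1+be^{-\lambda\tau_1}},\qquad
W=\frac b{40}\cdot\frac{1-e^{-2\lambda\tau_1}}{\lambda+1}.
$$

**(III)** The delays and $\Phi$ are as in (II), and $W=\delta/(\lambda+1)^2$ with $\delta>0$. This case is used in Section 6.

Rescaling time reduces any pair of delays with irrational ratio to the form in (II).

We realize every delay by a chain of slack variables, each equal to the preceding one delayed by $\tau_1$ or $\tau_2$. With $u=py$ this gives a system (1.1) with $m=1$ or $m=2$. In cases (I) and (II) it has one differential equation. There is no delay-free algebraic loop, so $U^TA_0V$ is nonsingular.

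The characteristic function is a product of factors among $\lambda+1$, $\ 1+be^{-\lambda\tau_1}$ and $a_p(e^{-\lambda\tau})$, where $\tau=\tau_1$ in (I) and $\tau=\tau_1+\tau_2$ otherwise. This remains true when the delays are perturbed. Since $b<1$ and the zeros of $a_p$ have modulus at least $2^{1/d}$, Assumption 3.1 holds.

On the imaginary axis, the transfer function from $w$ to $\tilde y$ is $e^{-jd\omega}e^{2j\varphi(p,\omega)}$. Similarly $\Phi(j\omega)=e^{-jd\omega}e^{2j\psi(\omega)}$, where

$$
\psi(\omega)=\begin{cases}\operatorname{arccot}\omega\in(0,\pi)&\text{in case (I)},\\ \arg(1+be^{j\alpha\omega})&\text{in cases (II) and (III)}.\end{cases}
$$

In all cases $|\psi'|\le1$, and

$$
\sigma_1(T(j\omega;p))^2=\big(1+|W(j\omega)|^2\big)\sin^2(d\omega)\,\cos^2\big(\varphi(p,\omega)-\psi(\omega)\big). \tag{5.2}
$$

Define the frequency windows $\Omega_{l,k}=\{\omega:|\omega-\omega_{l,k}|\le\pi/(2d)\}$ and the quantities

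$$
\Delta_{l,k}(t)=|\sin(t-\psi(\omega_{l,k}))|,\qquad
\rho(p,\omega)=\max\big\{|\cos d\omega|,\ |\sin(\varphi(p,\omega)-\psi(\omega))|\big\}.
$$

**Proposition 5.1.** *Let $p\in P$ and $\xi=\xi(p)$. Then*

$$
\sup_{l,k}\big(1+|W(j\omega_{l,k})|^2\big)\big(1-\Delta_{l,k}(\xi_l)^2\big)\le J(p)^2\le1+\sup_{l,k}\sup_{\omega\in\Omega_{l,k}}\big(|W(j\omega)|^2-\rho(p,\omega)^2\big). \tag{5.3}
$$

*For $\omega\in\Omega_{l,k}$, with $\rho=\rho(p,\omega)$,*

$$
\Delta_{l,k}(\xi_l)\le5\rho,\qquad|\sin\psi(\omega)|\le|\xi_l|+5\rho,\qquad\sqrt{1+\omega^2}\ge1+|k|. \tag{5.4}
$$

*Proof.* The delays are rationally independent, so $J^2$ is the supremum of (5.2). Evaluating at $\omega_{l,k}$ gives the lower bound.

The windows $\Omega_{1,k},\dots,\Omega_{d,k}$ tile $[2\pi k,2\pi k+\pi]$. These intervals and their reflections cover $\mathbb R$, and $\sigma_1(T(j\omega;p))$ is even in $\omega$. Since (5.2) is at most $(1+|W|^2)(1-\rho^2)$, the upper bound follows.

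On $\Omega_{l,k}$ we have $d|\omega-\omega_{l,k}|\le\frac\pi2|\cos d\omega|\le\frac\pi2\rho$. Thus $\varphi$ and $\psi$ each differ by at most $\frac\pi2\rho$ from their values at $\omega_{l,k}$. This gives the first two inequalities in (5.4). The third follows from $|\omega|\ge\pi|k|$. ∎

### 5.2. One delay

*Proof of Theorem 4.3, assertion 1.* Take case (I), and let $\gamma_{l,k}=\operatorname{arccot}\omega_{l,k}$. By Proposition 5.1,

$$
J(p)^2\le1-\tfrac1{25}\inf_{l,k}\Delta_{l,k}(\xi_l)^2, \tag{5.5}
$$

and $J(p)=1$ whenever $\xi_l(p)=\gamma_{l,k}$ for some $l,k$.

For $k\ge0$ the numbers $\gamma_{l,k}$ decrease to zero, and for $k<0$ they lie in $(\pi/2,\pi)$. For $k\ge1$, therefore, $\gamma_{l,k+1}$ and $\gamma_{l,k}$ are neighbors in the set $\{\gamma_{l,k'}:k'\in\mathbb Z\}+\pi\mathbb Z$. Their distance is at least $ck^{-2}$.

For large $M$, consider the $M^d$ boxes

$$
\prod_{l=1}^d[\gamma_{l,k_l+1},\gamma_{l,k_l}]\subset[-2r,2r]^d,\qquad M\le k_l<2M.
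$$

On the boundary of each box $J=1$. At its center, (5.5) gives $J\le1-cM^{-4}$. The minimum over the box is thus attained at an interior point, which is a local minimizer of $J$.

Along any path in $P$ between two of these minimizers, some $\xi_l$ takes a value $\gamma_{l,k}$, and there $J=1$. Hence $N(cM^{-4})\ge M^d$. Since $N$ is nonincreasing, the bound follows for all small $\epsilon$.

The boxes converge to $0$ as $M\to\infty$. By continuity, the values of $J$ on them converge uniformly to $J(0)=1>\min_PJ$. This gives the margin $c_*$. ∎

### 5.3. Two delays

In case (II) the values $\psi(\omega_{l,k})$ are dense in an interval. The weight $W$ raises a narrow ridge at each of them, and we show that many points escape all the ridges.

*Proof of Theorem 4.3, assertion 2.*

**Step 1: a non-optimal floor.** The function $\theta\mapsto\arg(1+be^{j\theta})$ has range $[-r,r]$. As $\alpha$ is irrational, the values $\psi(\omega_{l,k})$, $k\in\mathbb Z$, are dense in this interval. By (5.3),

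$$
J(p)\ge1\quad\text{whenever }\xi(p)\in[-r,r]^d. \tag{5.6}
$$

At $\xi=(2r,\dots,2r)$, all $\Delta_{l,k}(\xi_l)$ are at least $b$. Since $|W|\le b/20$, Proposition 5.1 gives $J^2\le1+b^2/400-b^2/25<1$ there. Thus $c_*:=1-\min_PJ>0$.

**Step 2: points on the floor.** We have $b|\sin\alpha\omega|=|1+be^{j\alpha\omega}|\,|\sin\psi(\omega)|\le2|\sin\psi(\omega)|$. On $\Omega_{l,k}$, (5.4) therefore gives

$$
|W(j\omega)|=\frac{b|\sin\alpha\omega|}{20\sqrt{1+\omega^2}}\le\frac{|\xi_l|}{10(1+|k|)}+\frac\rho2 .
$$

Suppose that $\xi\in(-r,r)^d$ satisfies

$$
\Delta_{l,k}(\xi_l)\ge\frac{|\xi_l|}{1+|k|}\qquad\text{for all }l,k. \tag{5.7}
$$

Then $|W|\le\rho$ on every window, by (5.4). So $J=1$ at $\xi$, and $\xi$ is a local minimizer, by (5.3) and (5.6).

**Step 3: location of the ridges.** For $|t|\le r/2$ put

$$
\beta(t)=\arcsin\frac{\sin t}b,\qquad\vartheta_+(t)=t+\beta(t),\qquad\vartheta_-(t)=\pi+t-\beta(t),\qquad f_l^\pm(t)=\frac{\vartheta_\pm(t)-\alpha\omega_l}{2\pi}.
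$$

Since $\beta'$ is bounded and $\beta'\ge1/b>1$, there is $\Lambda\ge1$ with $\Lambda^{-1}\le|(f_l^\pm)'|\le\Lambda$. For $\theta=\alpha\omega$,

$$
|1+be^{j\theta}|\sin(t-\psi(\omega))=\sin t-b\sin(\theta-t)=2b\,\sin\frac{\theta-\vartheta_+(t)}2\,\sin\frac{\theta-\vartheta_-(t)}2 .
$$

At $\omega=\omega_{l,k}$, the last two arguments equal $\pi(k\alpha-f_l^\pm(t))$. The difference $f_l^--f_l^+=\frac12-\beta/\pi$ stays away from the integers, so the two sines cannot both be small. Hence there is $c_1>0$ such that

$$
\Delta_{l,k}(t)\ge c_1\min_\pm\langle k\alpha-f_l^\pm(t)\rangle,\qquad\text{and}\qquad\Delta_{l,k}(t)=0\ \text{ if }\ k\alpha-f_l^+(t)\in\mathbb Z. \tag{5.8}
$$

**Step 4: many solutions of (5.7).** Let $q_i$ be the denominators of the continued fraction convergents of $\alpha$. They satisfy $q_{i+2}\ge2q_i$, and $|q_i\alpha-n_i|<1/q_{i+1}$ for an integer $n_i$ coprime to $q_i$.

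Fix $\eta\in(0,1)$, and let $\kappa$ be given by Lemma A.2 for $\Lambda$, $\eta$ and $2d$ functions. Let $q=q_{i_0}$ be large, to be fixed below, and define

$$
\mathcal K=\big\{t\in[1/q,2/q]:\ \langle q_if_l^\pm(t)\rangle\ge\kappa\ \text{ for all }i\ge i_0,\text{ all }l\text{ and both signs}\big\}.
$$

Apply Lemma A.2 to the functions $s\mapsto qf_l^\pm(s/q)$ and the sequence $(q_i/q)_{i\ge i_0}$. For all large $i$, it shows that $\mathcal K$ contains a set $\mathcal K_i$ of at least $c\,q_i^{1-\eta}$ points at mutual distances at least $3\Lambda/q_i$. From here on, $c$ may depend on $\eta$ and $q$.

We claim that $\mathcal K^d$ consists of solutions of (5.7) if $q$ is large. Let $t\in\mathcal K$, $k\in\mathbb Z$ and $f=f_l^\pm(t)$. Take the least $i\ge i_0$ with $\kappa q_{i+1}\ge2(1+|k|)$. The transference inequality (cf. [7, Chapter V])

$$
\kappa\le\langle q_if\rangle\le q_i\langle k\alpha-f\rangle+|k|\langle q_i\alpha\rangle\le q_i\langle k\alpha-f\rangle+\kappa/2
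$$

gives $\langle k\alpha-f\rangle\ge\kappa/(2q_i)$. Either $i=i_0$, or $q_i<2(1+|k|)/\kappa$. By (5.8),

$$
\Delta_{l,k}(t)\ge c_1\min\Big\{\frac\kappa{2q},\ \frac{\kappa^2}{4(1+|k|)}\Big\}.
$$

Since $t\le2/q$, this is at least $t/(1+|k|)$ provided that $q\ge8/(c_1\kappa^2)$ and $1+|k|\ge4/(c_1\kappa)$.

The remaining $k$ form a finite set independent of $q$. For them $\Delta_{l,k}(0)>0$, because $\alpha\omega_{l,k}\notin\pi\mathbb Z$. By continuity, the inequality also holds for these $k$ when $q$ is large. Fix such a $q$, with $2/q\le r/2$. By Step 2, every point of $\mathcal K^d$ is a local minimizer with $J=1=\min_PJ+c_*$.

**Step 5: barriers.** For $0\le k<q_i$, the point $k\alpha$ is within $1/q_i$ of $kn_i/q_i$. Hence every closed interval of length $3/q_i$ meets $k\alpha+\mathbb Z$ for some such $k$. By (5.8), for each $l$ and any two points of $\mathcal K_i$, there is a point $t$ between them with $\psi(\omega_{l,k})=t$ for some $0\le k<q_i$. At this frequency,

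$$
b|\sin\alpha\omega_{l,k}|\ge(1-b)\sin(1/q),\qquad\text{so}\qquad|W(j\omega_{l,k})|\ge c/q_i .
$$

By (5.3), $J(p)\ge1+cq_i^{-2}$ for every $p\in P$ with $\xi_l(p)=t$. Any path between two distinct points of $\mathcal K_i^d$ contains such a $p$. Therefore

$$
N(cq_i^{-2})\ge c\,q_i^{\,d(1-\eta)}\qquad\text{for all large }i. \tag{5.9}
$$

As $\eta$ is arbitrary, (5.9) and Theorem 4.2 show that the upper limit is $d/2$. If $\log q_{i+1}/\log q_i\to1$, then the monotonicity of $N$ makes it a limit. This condition holds whenever $\alpha$ has irrationality exponent $2$. That is the case for almost every $\alpha$ and, by Roth's theorem, for every algebraic irrational $\alpha$ [7]. ∎

## 6. Smoothness of the objective function

By Proposition 3.2, $J$ is differentiable almost everywhere. The convergence theorem for gradient sampling in [6] assumes more, namely continuous differentiability on an *open* set of full measure.

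**Theorem 6.1.**

1. *Under Assumption 3.1, if the delays are commensurate, then $J$ is analytic on an open subset of $P$ of full measure.*
2. *For any two delays with irrational ratio and any $\eta>0$, there is a system with one scalar gain, satisfying Assumption 3.1 on an interval $I$, for which the closure of the set of non-differentiability points of $J$ in $I$ has measure at least $(1-\eta)|I|$.*

*Proof.* **Assertion 1.** With $G$ as in (4.1), let $h_*(p)$ be the supremum of those $h\le1/k_0$ for which $G(p,\cdot)$ is monotone on $[0,h]$. This function is definable. By (D1), it is positive everywhere and continuous on an open set of full measure.

Near any point of that set, $h_*>1/M$ for some $M\ge k_0$. For $k\ge M$ we then have $G(p,1/k)\le\max\{G(p,0),G(p,1/M)\}$. By (4.1), $J$ locally equals the definable function $\max\{J_0,G(\cdot,1/k_0),\dots,G(\cdot,1/M)\}$. The assertion follows from (D1) and a countable covering.

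**Assertion 2.** Take case (III) with $d=1$, so that $\xi(p)=\arctan p$. Let $I=\{p:|\xi(p)|\le r/2\}$. As in (5.6), $J\ge1$ on $I$. Let $\mathcal O$ be the open set of interior points of $I$ where $J>1$. By (5.3), it contains all interior points with $\Delta_{1,k}(\xi)=0$ for some $k$, so it is dense in $I$.

If $p\in\mathcal O$, then $\rho<|W|$ somewhere on some window. By (5.4) and (5.8), there is a $k$ with

$$
\min_\pm\langle k\alpha-f_1^\pm(\xi(p))\rangle\le\frac{5\delta}{c_1(1+|k|)^2}.
$$

For each $k$, this defines a set of measure at most $\Gamma\delta(1+|k|)^{-2}$, with $\Gamma$ independent of $\delta$. Thus $|\mathcal O|\le\eta|I|$ for small $\delta$. It remains to show that $J$ is not differentiable throughout any open interval $H\subset I$ that meets $I\setminus\mathcal O$.

Let $\ell(p,\omega)=\log\sigma_1(T(j\omega;p))$ and $D=\varphi-\psi$. Where $\ell>0$, we have $|\cos\omega|\le\delta$ and $|\sin D|\le\delta$. Differentiating the logarithm of (5.2) gives, uniformly on this set,

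$$
\nabla^2\ell=-\begin{bmatrix}0&0\\0&1\end{bmatrix}-\nabla D\,\nabla D^T+O(\delta).
$$

Here $\nabla D$ is bounded, and $\partial_pD=\sin\omega/|1+pe^{j\omega}|^2$ is bounded away from zero. So $\nabla^2\ell$ is negative definite on this set when $\delta$ is small.

Near a point $p\in\mathcal O$ the maximizing frequencies lie in a fixed bounded set, because $W(j\omega)\to0$. At $p$ they are nondegenerate, hence finite in number. By the implicit function theorem, $\log J$ is locally the maximum of finitely many analytic functions. Their second derivatives are Schur complements of $\nabla^2\ell$, and so are negative. By analyticity, $\log J$ coincides with one of these functions on each side of $p$. If $J$ is differentiable at $p$, it follows that $\log J$ is concave near $p$.

Now suppose that $J$ is differentiable on $H$. Some component of $\mathcal O\cap H$ has an endpoint $p_0\in H$. On this component $\log J$ is positive and concave. But $J(p_0)=1$, and $J'(p_0)=0$ because $J\ge1$ on $H$. Concavity then forces $\log J\le0$ on the component, a contradiction. ∎

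## 7. Conclusions

We studied the strong $\mathcal H_\infty$ norm of a DDAE as a function of $d$ controller parameters, on a compact polytope of strongly stabilizing values. The results are as follows.

1. For commensurate delays, the number of $\epsilon$-separated local minima is $O(\epsilon^{-d/4})$. This order is attained with one delay.
2. For arbitrary delays, it is $o(\epsilon^{-d/2})$. The exponent $d/2$ is attained, as an upper limit, for every pair of delays with irrational ratio.
3. Differentiability almost everywhere improves to smoothness on an open set of full measure for commensurate delays. For every pair of delays with irrational ratio, there is a system for which it does not.

The examples are worst cases, and we make no claim that they are generic. Theorem 6.1 shows that a hypothesis of the convergence theorem in [6] can fail; it does not show that gradient sampling itself fails.

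## Appendix A. Some technical lemmas

For the components of a single sublevel set, the following bound is a case of [3]. We need it for points at different levels, so we apply the Mayer–Vietoris argument to persistence modules, as in [5].

**Lemma A.1.** *Let $P\subset\mathbb R^d$ be a compact polytope, $\mathcal A$ a definable set, and $g:\mathcal A\times P\to\mathbb R$ continuous and definable. There is $\Gamma$ such that, for all $M\ge1$ and $a_1,\dots,a_M\in\mathcal A$, every set of points that are pairwise separated for $f_M=\max_{i\le M}g(a_i,\cdot)$ has at most $\Gamma M^d$ elements.*

*Proof.* Fix levels $t_1<\dots<t_n$. For a continuous definable function $f$ on $P$, put

$$
\mathcal M_\nu(f)=\bigoplus_{l=1}^nH_\nu(\{f\le t_l\};\mathbb Q).
$$

This is a $\mathbb Q[X]$-module, where $X$ maps each summand to the next by the map induced by inclusion, and maps the last to zero. Let $\mu_\nu(f)$ be its least number of generators.

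Over a principal ideal domain, a submodule or quotient needs no more generators than the module itself. In an exact sequence of three modules, the middle one therefore needs at most as many generators as the other two together. The Mayer–Vietoris sequence, available by (D2), gives

$$
\mu_\nu(\max\{f,\tilde f\})\le\mu_\nu(f)+\mu_\nu(\tilde f)+\mu_{\nu+1}(\min\{f,\tilde f\}). \tag{A.1}
$$

We first bound $\mu_\nu$ for a single function $g_a=g(a,\cdot)$. Apply (D3) to $(a,p)\mapsto(a,g_a(p))$. For each $a$, it divides $\mathbb R$ into a uniformly bounded number of points and open intervals over which $g_a$ is trivial. If $t<t'$ lie in one such interval, then $\{g_a\le t\}$ is a deformation retract of $\{g_a\le t'\}$. So $\mathcal M_\nu(g_a)$ is generated by the summands belonging to the first level in each piece. The Betti numbers of the sets $\{g_a\le t\}$ are uniformly bounded, again by (D3). Hence $\mu_\nu(g_a)\le\Gamma$, independently of $a$ and of the levels.

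We next prove, by downward induction on $\nu$ and for all families $g$ at once, that

$$
\mu_\nu(f_M)\le\Gamma M^{d-\nu},\qquad0\le\nu\le d, \tag{A.2}
$$

with $\Gamma$ depending only on the family. For $\nu=d$ the left side is zero, because compact triangulable subsets of $\mathbb R^d$ have no homology in degree $d$. For $\nu<d$, note that

$$
\min\{f_{M-1},g_{a_M}\}=\max_{i<M}\min\{g_{a_i},g_{a_M}\},
$$

and that the pairwise minima form a continuous definable family. By (A.1) and the induction hypothesis, $\mu_\nu(f_M)\le\mu_\nu(f_{M-1})+\Gamma M^{d-\nu-1}$. Summing over $M$ gives (A.2).

Finally, let $Y$ be a finite set of pairwise separated points, and take the values of $f_M$ on $Y$ as levels. Let $\mathcal S\subset\mathcal M_0(f_M)$ be generated by the classes of the points $p\in Y$, each placed at its own level $f_M(p)$. At that level, the path component of $p$ contains no other point of $Y$. These classes are therefore linearly independent in $\mathcal S/X\mathcal S$. Thus $\mathcal S$ needs $|Y|$ generators, and $|Y|\le\mu_0(f_M)\le\Gamma M^d$. ∎

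The second lemma is a variant of the nested interval construction for lacunary sequences [4, 15].

**Lemma A.2.** *Given $\Lambda\ge1$, $\eta\in(0,1)$ and $n_0\in\mathbb N$, there is $\kappa>0$ with the following property. Let $1\le Q_0\le Q_1\le\cdots$ be real numbers with $Q_{i+2}\ge2Q_i$. Let $F_1,\dots,F_{n_0}\in C^1([1,2])$ satisfy $\Lambda^{-1}\le|F_l'|\le\Lambda$. Then, for every $h\in(0,1]$, the set*

$$
\{s\in[1,2]:\ \langle Q_iF_l(s)\rangle\ge\kappa\ \text{ for all }i,l\}
$$

*contains at least $\kappa h^{-(1-\eta)}$ points at mutual distances at least $h$.*

*Proof.* Choose an integer $R$ so large that

$$
R^\eta\ge2\qquad\text{and}\qquad n_0(2\log_2R+2)(\Lambda+2)(2\Lambda+2)\le R/2,
$$

and put $\kappa=R^{-2}$. Start with $[1,2]$ at level $0$. To pass from level $n$ to level $n+1$, divide each retained interval into $R$ equal closed intervals. Discard those that contain a point with $\langle Q_iF_l\rangle<\kappa$ for some $l$ and some $Q_i\in[R^{n-1},R^n)$.

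There are at most $2\log_2R+2$ such indices $i$. For each pair $(i,l)$, the function $Q_iF_l$ maps an interval of level $n$ monotonically onto an interval of length at most $\Lambda$. The forbidden set in that interval thus has at most $\Lambda+2$ components. Each has length at most $2\kappa\Lambda/Q_i\le2\Lambda R^{-n-1}$, and so meets at most $2\Lambda+2$ subintervals.

By the choice of $R$, every retained interval keeps at least $R/2\ge R^{1-\eta}$ subintervals. By compactness, every retained interval contains a point of the set in the statement.

Given $h$, choose $n$ with $R^{-n-1}<h\le R^{-n}$, and take such a point from every second retained interval of level $n$. These points are at least $h$ apart, and their number is at least

$$
\tfrac12R^{n(1-\eta)}\ge\frac{h^{-(1-\eta)}}{2R}\ge\kappa h^{-(1-\eta)}.\qquad\blacksquare
$$
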